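# How few rows does a directed mixed membership blockmodel need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the directed mixed membership stochastic blockmodel (DiMMSB) of Qing and Wang, the numbers $n_r$ and $n_c$ of row and column nodes may differ. Its consistency theory nevertheless needs $\rho n_r\gtrsim K\log n_c$, where $K$ is the number of communities and $\rho$ is the sparsity parameter. We determine how far this can be relaxed. Fix $n_r>K\ge4$ and let $n_c$ grow, with no model for the column memberships. If $n_r=K+1$, the row memberships cannot be estimated consistently, although the model is identifiable. For generic parameters they can be as soon as $n_r=K+2$, whereas second moments require about $K+\sqrt{2K}$ rows. The local minimax node-wise error then has exact order $\min\{1,(n_c\rho^m)^{-1/2}\}$, where $m=2$ if $K\le\binom{n_r-K+2}{2}$ and $m=3$ otherwise. In the latter range, special column populations realize every exponent from $3$ to $n_r-K+1$, and others rule out consistency.

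**Keywords:** bipartite network, mixed membership, minimax lower bound, Ledermann bound, cumulants, sparsity

## 1. Introduction

Many bipartite networks have one short side. A few products are bought by many customers, or a few journals are cited by many papers. A node on the long side has too few edges for its membership to be estimated. A node on the short side has many edges, so its membership may still be within reach.

The mixed membership stochastic blockmodel [2] is commonly fitted through a simplex formed by its leading eigenvectors [4, 5], and lower bounds for undirected networks appear in [6, 7]. Qing and Wang [1] introduced DiMMSB, in which rows and columns have separate memberships, together with a spectral algorithm, DiSP. Their sparsity assumption, $\rho\max(n_r,n_c)\ge\log(n_r+n_c)$, involves only the long side. Their main theorem, however, also assumes that $\Omega=\mathbb EA$ satisfies $\sigma_K(\Omega)\gtrsim\sqrt{\rho(n_r+n_c)\log(n_r+n_c)}$. Since $K\sigma_K^2(\Omega)\le\rho^2n_rn_c$, this forces $\rho n_r\gtrsim K\log n_c$. We ask how small $n_r$ can be, and how sparse the network can then be.

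Most work on unbalanced matrices uses the off-diagonal part of $AA'$. This leads to the scale $\rho\asymp(n_rn_c)^{-1/2}$ in bipartite clustering [8, 9, 10] and in subspace estimation [11, 12, 13]. The subspace results need $K$ to be at most a small fraction of $n_r$. For example, [13] needs $n_r\gtrsim K^3$. Two pure variables per factor are assumed in [14], so that $n_r\ge2K$. Linear latent structure analysis [15] recovers the same subspace as we do, by completing a moment matrix from its fully observed minors. Second moments have a classical limit, the Ledermann bound $n_r\approx K+\sqrt{2K}$ [16], and generic identifiability strictly inside that bound was proved in [17]. Higher moments have been used in factor analysis with independent factors [18, 19], and dimensions of higher-order factor models with additive noise are computed in [20]. Here the factors have an arbitrary joint law, and binary data reveal no moment with a repeated index.

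Our contributions are as follows.

- **Lower bound.** We bound the minimax error from below near every nondegenerate parameter. The bound depends on $n_r$, on $K$, and on the first nonzero cumulant of order at least three of the column memberships.
- **Identifiability beyond the Ledermann bound.** Generically, one cumulant of any order between $3$ and $n_r-K+1$ removes all the ambiguity left by the first two moments. In particular, $K+2$ rows suffice for every $K$.
- **Matching estimator.** Replacing the SVD in DiSP by a cumulant fit attains the lower bound, with no logarithmic loss.

For $K\ge4$ and generic parameters, the results read as follows, with errors truncated at $1$.

| Number of rows | Minimax error | Consistency |
|---|---|---|
| $n_r=K+1$ | $1$ | impossible |
| $K+2\le n_r<K+\frac{\sqrt{8K+1}-3}{2}$ | $(n_c\rho^3)^{-1/2}$ | iff $\rho\gg n_c^{-1/3}$ |
| $n_r\ge K+\frac{\sqrt{8K+1}-3}{2}$ | $(n_c\rho^2)^{-1/2}$ | iff $\rho\gg n_c^{-1/2}$ |

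Two general ideas are borrowed. Proving generic uniqueness by comparing tangent spaces comes from rigidity theory and tensor decomposition [21, 22]. The principle that the first identifying moment sets the sample complexity is familiar from weak-signal models [23, 24].

Section 2 defines the risk, Section 3 presents the estimator, Section 4 states the rates, and Section 5 discusses what remains open. Proofs are in the appendices.

***Notations.*** We write $M'$ for the transpose, $\operatorname{col}M$ for the column space and $\mathbf 1$ for the all-ones vector. For a subspace $H\subset\mathbb R^n$, $\operatorname{Sym}^qH$ is the span of the tensors $v^{\otimes q}$ with $v\in H$. For a symmetric tensor $T$ of order $q$, $T^\circ\in\mathbb R^{\binom nq}$ lists its entries with distinct indices. Subspaces are identified with their orthogonal projections. A dot denotes the derivative at $t=0$. Constants $c,C>0$ never depend on $n_c$ or $\rho$.

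## 2. The model

Write $n=n_r$ and $N=n_c$, and fix $n>K\ge2$. Under DiMMSB, $A\in\{0,1\}^{n\times N}$ has independent entries and

$$\mathbb EA=\rho\,\Pi_r\tilde P\,\Pi_c',\qquad 0<\rho\le1,\quad \tilde P\in[0,1]^{K\times K}.$$

The rows of $\Pi_r$ and $\Pi_c$ lie in the probability simplex $\Delta\subset\mathbb R^K$. We keep the conditions of [1]:

- **(I1)** $\tilde P$ is invertible.
- **(I2)** Both $\Pi_r$ and $\Pi_c$ contain all $K$ vertices of $\Delta$ among their rows.

We treat $\rho$ as known but do not normalize $\max\tilde P$, so $\rho$ is only an upper bound of the right order on the edge probabilities. The loss is the node-wise error of [1],

$$\ell(\hat\Pi,\Pi_r)=\min_{\mathcal P}\max_{i\le n}\|e_i'(\hat\Pi-\Pi_r\mathcal P)\|_1,$$

where $\mathcal P$ ranges over permutation matrices.

### 2.1. Local minimax risk

**Definition 1.** A *configuration* is a triple $\theta=(\Pi,P,G)$ such that:

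- $\Pi=\begin{pmatrix}I_K\\B\end{pmatrix}$, where $B$ has positive entries and unit row sums;
- $P\in(0,1)^{K\times K}$ is invertible;
- $G$ is a probability law on $\Delta$ whose covariance has rank $K-1$.

Let $\mathcal N(\theta,\delta)$ consist of all $(\Pi_r,\tilde P,\Pi_c)$ satisfying (I1) and (I2) such that $\|\Pi_r-\Pi\|\le\delta$, $\|\tilde P-P\|\le\delta$, and the empirical law of the rows of $\Pi_c$ is within Wasserstein-1 distance $\delta$ of $G$. Set

$$R(\theta,\delta)=\inf_{\hat\Pi}\ \sup_{\mathcal N(\theta,\delta)}\mathbb E\,\ell(\hat\Pi,\Pi_r).$$

As in [1], the column memberships are deterministic unknowns. The law $G$ only locates the neighborhood.

### 2.2. Sparsity scaling

Put

$$k=K-1,\qquad d=n-k\ge2,\qquad \nu=K-\binom{d+1}2 .$$

Write $\pi\sim G$ as $\pi=\bar\pi+\Gamma\xi$, where $\xi\in\mathbb R^k$ has mean zero and identity covariance. The columns of $\Gamma$ sum to zero, so $[\bar\pi,\Gamma]$ is invertible. Let $\kappa_q$ be the $q$th cumulant tensor of $\xi$.

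**Definition 2.** The *order* of $\theta$ is

$$m=\begin{cases}1,&K=2,\\ 2,&K\ge3,\ \nu\le0,\\ \min\{q:\ 3\le q\le d,\ \kappa_q\ne0\},&\nu>0,\end{cases}$$

with $\min\emptyset=\infty$. We set $\psi_q=\min\{1,(N\rho^q)^{-1/2}\}$ and $\psi_\infty=1$.

## 3. A cumulant algorithm

The simplex steps of DiSP recover $\Pi$ from the subspace $L=\operatorname{col}\Pi$, so it suffices to estimate $L$. A column with membership $\pi$ has mean $\rho x$, where

$$x=\Pi P\pi=\mu+\Lambda\xi,\qquad [\mu,\Lambda]=\Pi P[\bar\pi,\Gamma].$$

Let $H=\operatorname{col}\Lambda$. For $q\ge2$, the $q$th cumulant of $x$ is $T_q=\Lambda^{\otimes q}\kappa_q\in\operatorname{Sym}^qH$. The law of a binary column determines only $\mu$ and the arrays $T_q^\circ$.

Let $\mathcal M_2$ be the set of $\omega=(H,L,\mu,T_2)$ with

$$H\subset L\subset\mathbb R^n,\quad \dim H=k,\quad\dim L=K,\quad \mathbf 1,\mu\in L,\quad T_2\in\operatorname{Sym}^2H.$$

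For $q\ge3$, let $\mathcal M_q$ carry one further component, $T_q\in\operatorname{Sym}^qH$. Define

$$\Phi_2(\omega)=(\mu,T_2^\circ),\qquad \Phi_q(\omega)=(\mu,T_2^\circ,T_q^\circ).$$

The pairs $(H,L)$ form a compact connected manifold of dimension $kd$, and each $\mathcal M_q$ is a real algebraic vector bundle over it. Moreover,

$$\dim\mathcal M_2=kd+K+\binom{k+1}2=n+\binom n2+\nu. \tag{1}$$

Thus $\nu$ is the excess of unknowns over observable moments of order at most two, and $\nu\le0$ is the Ledermann bound for DiMMSB.

A configuration defines a point $\omega(\theta)$ in each $\mathcal M_q$. The next lemma transfers statements about $\mathcal M_q$ to configurations.

**Lemma 1.** Fix $\bar\pi$ and $\Gamma$. The maps $(B,P)\mapsto\omega\in\mathcal M_2$ and, for $q\ge3$, $(B,P,\kappa_q)\mapsto\omega\in\mathcal M_q$ are submersions. In particular, preimages of null sets are null.

Call $H$ *uniform* if any $k$ coordinates are linearly independent on $H$. Equivalently, every nonzero vector of $H$ has at least $d+1$ nonzero entries. This holds for almost every $\omega$. Put $V_q(H)=\{T^\circ:T\in\operatorname{Sym}^qH\}$.

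**Lemma 2.** Let $H$ be uniform.

(a) The map $T\mapsto T^\circ$ is injective on $\operatorname{Sym}^qH$ for $q\le d+1$.

(b) $V_q(H)=\mathbb R^{\binom nq}$ for $d+1\le q\le n$.

(c) If $3\le q\le d$ and $\tilde H\ne H$ is any subspace of dimension $k$, then

$$\dim\big(V_q(H)+V_q(\tilde H)\big)-\dim V_q(H)\ \ge\ k-d-q+2\ \ge\ \nu+1 .$$

By (b), cumulants of order above $d$ place no constraint on $H$. By (c), each order from $3$ to $d$ separates $H$ from every competitor in more directions than the $\nu$ left open by second moments. This gives the following theorem.

**Theorem 1 (Identifiability from cumulants).**

(a) For almost every $\omega\in\mathcal M_2$, the differential $D\Phi_2(\omega)$ has a kernel of dimension $\max(\nu,0)$.

(b) If $\nu<0$, then $\Phi_2^{-1}(\Phi_2(\omega))=\{\omega\}$ for almost every $\omega\in\mathcal M_2$.

(c) If $\nu\ge0$ and $3\le q\le d$, then for almost every $\omega\in\mathcal M_q$, $\Phi_q^{-1}(\Phi_q(\omega))=\{\omega\}$ and $D\Phi_q(\omega)$ is injective.

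The estimator fits these cumulants and then applies the last two steps of DiSP.

> **Algorithm 1: CuSP of order $q$.**
>
> 1. *Cumulant step.* For nonempty $S\subset[n]$ with $|S|\le q$, compute
> $$\hat M(S)=\min\Big\{1,\ \frac1{N\rho^{|S|}}\sum_{j=1}^N\prod_{i\in S}A(i,j)\Big\}.$$
> Compute $\hat T(S)=\sum(-1)^{r-1}(r-1)!\prod_{a\le r}\hat M(S_a)$, where the sum is over partitions $\{S_1,\dots,S_r\}$ of $S$. Let $\hat\Phi$ list these values for $|S|\in\{1,2,q\}$.
> 2. *Subspace step.* Minimize $\|\Phi_q(\omega)-\hat\Phi\|$ over the compact set of $\omega\in\mathcal M_q$ for which all entries of $\mu,T_2,T_q$ lie in $[-q^q,q^q]$. Let $\hat U$ be an orthonormal basis of the resulting $\hat L$.
> 3. *Vertex hunting step.* Apply successive projection (SP) [25] to the rows of $\hat U$, obtaining $K$ indices $\hat{\mathcal I}$.
> 4. *Reconstruction step.* Take the positive part of $\hat U\,\hat U(\hat{\mathcal I},:)^{-1}$ and normalize its rows to sum to one.
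>
> For $K=2$ and $q=1$, replace steps 1 and 2 by choosing a plane $\hat L$ that contains $\mathbf 1$ and $(\hat M(\{i\}))_{i\le n}$.

## 4. Theoretical results

The lower bound needs no genericity assumption.

**Theorem 2 (Lower bound).** Let $\theta$ be any configuration, let $m$ be its order, and let $\delta>0$. There are $c>0$ and $N_0$ such that

$$R(\theta,\delta)\ge c\,\psi_m\qquad\text{for all }N\ge N_0\text{ and all }\rho\in(0,1].$$

We say that CuSP *attains* $\psi_q$ at $\theta$ if, for some $\delta,C>0$, the algorithm of order $q$ satisfies $\mathbb E\ell\le C\psi_q$ on $\mathcal N(\theta,\delta)$ for all $N$ and $\rho$. The algorithm does not use $\theta$ or $\delta$. We say that it attains $\psi_q$ *locally* if this holds once step 2 is restricted to a fixed compact neighborhood of $\omega(\theta)$. In either case $R(\theta,\delta)\le C\psi_q$.

**Theorem 3 (Upper bound).**

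(a) For every $G$ and almost every $(B,P)$, CuSP attains $\psi_1$ if $K=2$, attains $\psi_2$ if $\nu<0$, and attains $\psi_2$ locally if $\nu=0$.

(b) Let $\nu\ge0$ and $3\le q\le d$, and fix $\bar\pi$ and $\Gamma$. CuSP attains $\psi_q$ at every configuration for which $(B,P,\kappa_q)$ lies outside a Lebesgue-null set.

(c) Let $\nu>0$ and $n\ge K+2$. Suppose that $G$ is a Dirichlet law or is supported on the vertices of $\Delta$. For almost every $(B,P)$, CuSP attains $\psi_3$ locally.

Part (c) covers pure columns and the Dirichlet columns of the two-way blockmodel [3]. Below, *generic* means that $(B,P,\kappa_3)$ avoids a null set that depends on $\bar\pi$ and $\Gamma$.

**Corollary 1.** Let $K\ge4$. For small $\delta$ and large $N$, the following hold uniformly in $\rho\in(0,1]$.

1. If $n=K+1$, then $R(\theta,\delta)\asymp1$ for every configuration.
2. If $n\ge K+2$ and $\theta$ is generic, then $R(\theta,\delta)\asymp\psi_2$ when $\nu\le0$, and $R(\theta,\delta)\asymp\psi_3$ when $\nu>0$.
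3. If $\nu>0$, then for each $m\in\{3,\dots,n-K+1\}\cup\{\infty\}$ some configuration has $R(\theta,\delta)\asymp\psi_m$.

**Remark 1.** Take $K=100$. With $101$ rows, no estimator is consistent, even at $\rho=1$. With $102$ to $112$ rows, the generic threshold is $\rho\asymp N^{-1/3}$. From $113$ rows on, it is $\rho\asymp N^{-1/2}$.

**Remark 2.** Proposition 1 of [1] shows that $\mathbb EA$ determines the parameters whenever (I1) and (I2) hold. Part 1 of Corollary 1 shows that this does not make $\Pi_r$ estimable, even when every row has degree of order $N$. Part 2 shows that a single additional mixed row generically restores consistency.

**Remark 3.** Beyond the Ledermann bound, the rate $\psi_3$ depends on skewness. If $\nu>0$ and $G$ is centrally symmetric, then $\kappa_3=0$. By Theorem 2, consistency then requires both $n\ge K+3$ and $\rho\gg N^{-1/4}$.

## 5. Discussions

For $K\ge4$, the short side of a DiMMSB with mixed nodes can be reduced to $K+2$ nodes and no further. Passing the Ledermann bound generically multiplies the required number of columns by a factor of order $1/\rho$.

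Three questions remain open. First, our constants depend on $n$, $K$ and the configuration, and we have not quantified them for growing $K$. Second, the size of the subspace step does not depend on $N$, but we do not know how to solve it in time polynomial in $K$. Third, in Theorem 3(c), and for the rate $\psi_2$ at $\nu=0$, we have proved only local attainment. This determines the local minimax rate, but it does not give an estimator that is free of the neighborhood in those cases.

## Appendix A. Proofs for identifiability

### A.1. Proof of Lemma 1

We construct a smooth local right inverse through a given $(B,P)$. Let $(H_1,L_1,\mu_1,T)\in\mathcal M_2$ be close to $\omega(\theta)$. Then $T$ is positive semidefinite of rank $k$, and $\mu_1\notin H_1$. The matrix

$$\Lambda_1=T\Lambda(\Lambda'T\Lambda)^{-1/2}$$

satisfies $\Lambda_1\Lambda_1'=T$, and it equals $\Lambda$ when $T=\Lambda\Lambda'$.

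Let $\Theta_1=[\mu_1,\Lambda_1][\bar\pi,\Gamma]^{-1}$, let $P_1$ consist of its first $K$ rows, and let $\Pi_1=\Theta_1P_1^{-1}$. The top block of $\Pi_1$ is $I_K$, and $\mathbf 1\in L_1=\operatorname{col}\Pi_1$. Hence $\Pi_1\mathbf 1=\mathbf 1$. The remaining conditions on $(\Pi_1,P_1)$ in Definition 1 are open, so this is the required inverse.

For $q\ge3$, it remains to note that $\kappa\mapsto\Lambda^{\otimes q}\kappa$ is an isomorphism from $\operatorname{Sym}^q\mathbb R^k$ onto $\operatorname{Sym}^qH$. ∎

### A.2. Proof of Lemma 2

(a) Let $T\in\operatorname{Sym}^qH$ with $T^\circ=0$. We use downward induction on the number of distinct indices of an entry. Take an entry whose indices form a set $S$ with $|S|<q$, and assume that all entries with more distinct indices vanish. Some index is repeated. Letting one of its occurrences vary gives a vector of $H$ supported on $S$. Since $|S|\le d$, this vector is zero.

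(b) Let $|S|=q\ge d+1$. The coordinates outside $S$, together with any one coordinate in $S$, number at most $k$ and so are independent on $H$. Hence some $v\in H$ has support exactly $S$. Then $(v^{\otimes q})^\circ$ is a nonzero multiple of the basis vector indexed by $S$.

(c) Pick $v\in\tilde H\setminus H$ and set $E=(H\cap\tilde H)+\mathbb Rv\subset\tilde H$. Its dimension $b$ is at least $k-d+1$. We prove the lower bound $b-q+1$, and may assume $b\ge q$.

Call $S\subset[n]$ *free* if $v\notin H+\mathbb R^S$, where $\mathbb R^S$ denotes the vectors supported on $S$. For a free $S$, there is $w_S\in H^\perp$ that vanishes on $S$ and has $w_S'v=1$. The empty set is free.

If $S$ is free and $|S|\le d-2$, then $S\cup\{i\}$ is free for all but at most one $i\notin S$. Indeed, suppose that $i\ne j$ both fail. Then $v$ is congruent modulo $H$ to some $a\in\mathbb R^{S\cup\{i\}}$ with $a(i)\ne0$, and also to some $\tilde a\in\mathbb R^{S\cup\{j\}}$. The vector $a-\tilde a\in H$ is nonzero and has at most $d$ nonzero entries, which is impossible.

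Choose a set $I$ of $b$ coordinates that are independent on $E$. Adding one index at a time, we find a free $S\subset I$ of size $q-2$. At least $b-q+1$ indices $i\in I\setminus S$ then make $S\cup\{i\}$ free. For each of them, define

$$g_i(x)=(w_{S\cup\{i\}}'x)\;x(i)\prod_{l\in S}x(l).$$

Every monomial of $g_i$ consists of $q$ distinct variables. Thus $g_i(x)$ is a linear functional of $(x^{\otimes q})^\circ$. This functional annihilates $V_q(H)$, because $g_i$ vanishes on $H$.

On $E$, the first factor of $g_i$ is the coefficient of $v$, a nonzero linear form that does not depend on $i$. The polynomials $g_i$ are therefore linearly independent on $E$, so the functionals are linearly independent on $V_q(\tilde H)$. This proves the first inequality. For the second, $3\le q\le d$ gives

$$k-d-q+2\ge k-2d+2=\nu+\binom{d-1}2\ge\nu+1.\qquad∎$$

### A.3. Proof of Theorem 1

We first state the tangent space principle of [21, 22] in the form that we need.

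**Lemma 3.** Let $r$ be the maximal rank of $D\Phi_q$. The preimage under $\Phi_q$ of a semialgebraic set of dimension less than $r$ is null. For almost every $\omega$, the rank equals $r$ near $\omega$, and

$$\Phi_q(\tilde\omega)=\Phi_q(\omega)\quad\Longrightarrow\quad\operatorname{im}D\Phi_q(\tilde\omega)\subset\operatorname{im}D\Phi_q(\omega).$$

*Proof.* Since $\mathcal M_q$ is connected and $\Phi_q$ is analytic, the rank is $r$ on an open set of full measure. The preimage in question is semialgebraic and contains no open set, so it is null.

The image $X$ of $\Phi_q$ is semialgebraic of dimension $r$. By stratification [26, Chapter 9], $X$ is locally a smooth $r$-manifold outside a semialgebraic subset of smaller dimension. For almost every $\omega$, the point $\Phi_q(\omega)$ avoids that subset and $\operatorname{im}D\Phi_q(\omega)$ is the tangent space of $X$ there. This tangent space contains $\operatorname{im}D\Phi_q(\tilde\omega)$. ∎

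**The cokernel of $D\Phi_2$.** Call $\omega\in\mathcal M_2$ *regular* if $\mathbf 1\notin H$ and $\operatorname{rank}T_2=k$. Near a regular point we can write

$$H=\operatorname{col}\Lambda,\quad L=H+\mathbb R\mathbf 1,\quad T_2=\Lambda J\Lambda',\quad \mu=\tau\mathbf 1+\Lambda\beta,$$

where $J$ is a fixed diagonal sign matrix and $(\Lambda,\tau,\beta)$ is unconstrained. Choose $z\in\mathbb R^n$ with $\beta=J\Lambda'z$, so that $\mu=\tau\mathbf 1+T_2z$.

A linear functional of $\Phi_2$ has the form $2y'\mu-\operatorname{tr}(YT_2)$, where $Y$ is symmetric with zero diagonal. Differentiating in $\tau$, $\beta$ and $\Lambda$ shows that it annihilates $\operatorname{im}D\Phi_2(\omega)$ exactly when

$$y\perp L,\qquad Yv=(z'v)\,y\quad\text{for all }v\in H. \tag{2}$$

Let the columns of $W\in\mathbb R^{n\times d}$ be a basis of $H^\perp$, and let $w_i\in\mathbb R^d$ be its rows. The solutions of (2) are

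$$y=W\eta,\qquad Y=yz'+zy'-WQW',$$

where $Q$ is symmetric and $\eta'W'\mathbf 1=0$. Imposing the zero diagonal, we identify the cokernel with the solutions $(\eta,Q)$ of

$$\eta'\sum_iw_i=0,\qquad w_i'Qw_i=2z_i\,\eta'w_i\quad(1\le i\le n). \tag{3}$$

This system has $n+1$ equations and $d+\binom{d+1}2=n+1-\nu$ unknowns.

The map $(W,z,\tau,T_2)\mapsto\omega$ is a submersion onto the regular set. Hence a property of the cokernel that holds for almost every $(W,z)$ holds for almost every $\omega$.

**Part (a).** The quadratic forms $w'Qw-2\zeta\,\eta'w$ in $(w,\zeta)\in\mathbb R^{d+1}$, with $\eta\perp e_d$, make up a space $\mathcal Q$ of dimension $n-\nu$. Evaluation at $n$ generic points $(w_i,z_i)$ therefore has rank $\min(n,n-\nu)$ on $\mathcal Q$.

Multiplying these points by nonzero scalars preserves the rank. For generic $w_i$, the scalars can be chosen so that $\sum_iw_i=e_d$. Thus (3) has maximal rank for one $(W,z)$, and hence for almost every $(W,z)$. The cokernel then has dimension $\max(-\nu,0)$, and (1) gives the claim.

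**Part (b).** Repeat this construction with generic $w_i$ and $z_i=\|w_i\|^2/(2w_i(1))$. A form in $\mathcal Q$ vanishes at all points of this type only if

$$w(1)\,w'Qw=\|w\|^2\,\eta'w\quad\text{identically in } w.$$

Since $d\ge2$, $w(1)$ does not divide $\|w\|^2$. This forces $(\eta,Q)$ to be a multiple of $(e_1,I_d)$. The restrictions of the forms to such points thus span a space of dimension $n-\nu-1\ge n$. After rescaling as in (a), we obtain a pair $(W,z)$ at which (3) has full row rank and has the solution $(e_1,I_d)$.

By Cramer's rule, this solution extends to one that is rational in $(W,z)$. It follows that, for almost every $\omega$, some solution of (3) satisfies

$$\det\begin{pmatrix}Q&\eta\\ \eta'&0\end{pmatrix}\ne0. \tag{4}$$

For the corresponding pair $(y,Y)$, we claim that

$$H=\{v:\ y'v=0,\ Yv\in\mathbb Ry\}. \tag{5}$$

Indeed, the two conditions say that $\eta'W'v=0$ and $QW'v\in\mathbb R\eta$. By (4), this is equivalent to $W'v=0$.

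By (a), the maximal rank of $D\Phi_2$ is $\dim\mathcal M_2$. The nonregular points have an image of smaller dimension. Lemma 3 therefore shows that, for almost every $\omega$, each $\tilde\omega$ in the same fiber is regular and has $(y,Y)$ in its cokernel. Applying (2) at $\tilde\omega$ and then (5) gives $\tilde H=H$. Hence $\tilde L=L$, and $\tilde T_2=T_2$ by Lemma 2(a).

**Part (c).** Take $\omega\in\mathcal M_q$ such that $H$ is uniform, $\mathbf 1\notin H$, and the conclusions of (a) and Lemma 3 hold. Define

$$\mathcal Z=\{Z:(0,0,Z)\in\operatorname{im}D\Phi_q(\omega)\}.$$

By (a), the tangent vectors that leave $\mu$ and $T_2^\circ$ fixed form a space of dimension $\nu+\dim\operatorname{Sym}^qH$. This space contains the variations of $T_q$ alone. Hence

$$V_q(H)\subset\mathcal Z,\qquad\dim\mathcal Z\le\dim V_q(H)+\nu .$$

Let $\tilde\omega$ lie in the same fiber. Varying $\tilde T_q$ alone and applying Lemma 3 gives $V_q(\tilde H)\subset\mathcal Z$. Lemma 2(c) now forces $\tilde H=H$. Then $\tilde L=H+\mathbb R\mathbf 1=L$, and Lemma 2(a) gives $\tilde\omega=\omega$.

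Finally, $D\Phi_q$ has constant rank near $\omega$, and the fiber is a single point. By the constant rank theorem, $D\Phi_q(\omega)$ is injective. ∎

## Appendix B. Proof of the upper bounds

### B.1. From identifiability to risk

**Lemma 4.** Let $q\ge2$ and $\omega=\omega(\theta)\in\mathcal M_q$. If $D\Phi_q(\omega)$ is injective, then CuSP attains $\psi_q$ locally at $\theta$. If in addition $\Phi_q^{-1}(\Phi_q(\omega))=\{\omega\}$, then CuSP attains $\psi_q$ at $\theta$.

*Proof.* Fix a member of $\mathcal N(\theta,\delta)$, and let $x_j\in[0,1]^n$ be the $j$th column of $\rho^{-1}\mathbb EA$. Let $\omega_N\in\mathcal M_q$ be the point defined by $\Pi_r$, $\tilde P$ and the empirical law of the rows of $\Pi_c$. It tends to $\omega$ uniformly over the class as $\delta\to0$. It is feasible in step 2, since the moment-cumulant formula bounds each entry by $q^q$.

*Cumulant step.* Before truncation, $\hat M(S)$ has mean $N^{-1}\sum_j\prod_{i\in S}x_j(i)\in[0,1]$ and variance at most $1/(N\rho^{|S|})$. Cumulants are polynomials in these bounded moments, so

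$$\mathbb E\|\hat\Phi-\Phi_q(\omega_N)\|\le C\psi_q. \tag{6}$$

*Subspace step.* Since $D\Phi_q(\omega)$ is injective, there is an open neighborhood $O$ of $\omega$ on which

$$\|\omega_1-\omega_2\|\le C\|\Phi_q(\omega_1)-\Phi_q(\omega_2)\|. \tag{7}$$

For the local version, restrict step 2 to a compact neighborhood of $\omega$ inside $O$. If the fiber is $\{\omega\}$, then $\|\Phi_q(\cdot)-\Phi_q(\omega)\|$ is bounded away from zero on the compact set of feasible points outside $O$. For small $\delta$, (7) then holds with $\omega_1=\omega_N$ and every feasible $\omega_2$.

The minimizer satisfies $\|\Phi_q(\hat\omega)-\Phi_q(\omega_N)\|\le2\|\hat\Phi-\Phi_q(\omega_N)\|$. Let $\varepsilon$ be the distance between $\hat L$ and $\operatorname{col}\Pi_r$. By (6) and (7), $\mathbb E\varepsilon\le C\psi_q$.

*Remaining steps.* Here we follow [1, 5]. Choose an orthonormal basis $U$ of $\operatorname{col}\Pi_r$ with $\|\hat U-U\|\le C\varepsilon$. Then $U=\Pi_rU_0$ with $U_0U_0'=(\Pi_r'\Pi_r)^{-1}$, so the singular values of $U_0$ lie in $[n^{-1/2},1]$.

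Let $\chi$ be the condition number of $U_0$. The robustness theorem for SP [25, Theorem 1.1] states the following under (I2). If each row of $\Pi_rU_0$ is perturbed by at most $e\le c\,\sigma_K(U_0)/(\sqrt K\chi^2)$, then the rows selected by SP are within $Ce\chi^2$ of the rows of $U_0$, in some order.

For $\varepsilon\le c$, this gives $\|\hat U\hat U(\hat{\mathcal I},:)^{-1}-\Pi_r\mathcal P\|\le C\varepsilon$ for some permutation matrix $\mathcal P$. Truncation and normalization are Lipschitz near $\Delta$, so $\ell\le C\varepsilon$. For $\varepsilon>c$, the same bound follows from $\ell\le2$. ∎

### B.2. Proof of Theorem 3(a) and (b)

For $q\ge2$, combine Theorem 1 with Lemmas 1 and 4.

For $K=2$ and $q=1$, almost every $P$ has $P\bar\pi\notin\mathbb R\mathbf 1$, and hence $\mu\notin\mathbb R\mathbf 1$. The plane $\operatorname{span}(\mathbf 1,\mu)$ is then a locally Lipschitz function of $\mu$. The first and last parts of the proof of Lemma 4 give the rate $\psi_1$. ∎

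### B.3. Proof of Theorem 3(c)

Here $d\ge3$ and $K\ge7$. By Lemma 4, it suffices to show that $D\Phi_3$ is injective for almost every $(B,P)$.

Regard $\mathbb R^K$ as the space of functions on $[K]$, and let $\langle\cdot\rangle$ denote the mean under $\bar\pi$, whose entries are positive. Let $f_i$ be the $i$th row of $\Pi P$ minus its mean. Then

$$T_2(i,j)=a_2\langle f_if_j\rangle,\qquad T_3(i,j,l)=a_3\langle f_if_jf_l\rangle .$$

For a law on the vertices, $a_2=a_3=1$. For a Dirichlet law with total parameter $\alpha$, $a_2=1/(\alpha+1)$ and $a_3=2/((\alpha+1)(\alpha+2))$. Also, $H^\perp$ is the space of linear relations among the $f_i$.

Take a curve in $\mathcal M_3$ through $\omega(\theta)$ whose velocity lies in $\ker D\Phi_3$. Let $W_t$ be a smooth basis of $H_t^\perp$, with rows $w_i$ at $t=0$. Put $u=\sum_i\dot w_if_i$, an $\mathbb R^d$-valued function with mean zero. Differentiate the identities $\sum_lT_2(i,l)w_l=0$ and $\sum_lT_3(i,j,l)w_l=0$. Since $\dot T_2^\circ=0$ and $\dot T_3^\circ=0$, we obtain

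$$\langle f_iu\rangle\wedge w_i=0,\qquad \langle f_if_ju\rangle\wedge w_i\wedge w_j=0\quad(i\ne j). \tag{8}$$

Suppose that (8) forces $u=0$. Then the columns of $\dot W$ lie in $H^\perp$, so $\dot H=0$. For almost every $(B,P)$, $H$ is uniform and $\mathbf 1\notin H$. Thus $\dot L=0$, and Lemma 2(a) gives $\dot T_2=0$ and $\dot T_3=0$, as required.

By Cramer's rule, $W$ can be chosen rational in $(f_i)$, so the linear system (8) has rational coefficients. The polynomial map $(B,P)\mapsto(f_i)$ has an image with nonempty interior among $n$-tuples of mean-zero functions. Indeed, $f_1,\dots,f_K$ are the centered rows of $P$, and the others are arbitrary interior points of their convex hull. It is therefore enough to find one tuple $(f_i)$, spanning the mean-zero functions, for which (8) forces $u=0$.

Split $[K+2]$ into sets $J_1,J_2,J_3$ of size at least $p=\lfloor(K+2)/3\rfloor\ge3$. Let $J_4,\dots,J_d$ be the remaining singletons of $[n]$. Choose the $f_i$ generically subject to $\sum_{i\in J_a}f_i=0$ for every $a$. They span the mean-zero functions, and we may take $w_i=e_a$ for $i\in J_a$.

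Given $a\le d$, choose distinct $b,c\in\{1,2,3\}\setminus\{a\}$. By (8), the component $u_a$ is orthogonal to

$$1,\quad f_i,\quad f_j,\quad f_if_j\qquad(i\in J_b,\ j\in J_c).$$

These functions span the products of two generic subspaces of $\mathbb R^K$ that contain the constants and have dimensions $|J_b|$ and $|J_c|$.

Such products span $\mathbb R^K$. To see this, take a positive injective function $g$ and the subspaces spanned by $\{g^r:0\le r<|J_b|\}$ and $\{g^{r|J_b|}:0\le r<|J_c|\}$. Their products include $1,g,\dots,g^{K-1}$, because $|J_b||J_c|\ge p^2\ge3p\ge K$. Hence $u_a=0$ for every $a$. ∎

## Appendix C. Proof of the lower bound

### C.1. Prescribing cumulants

Call $G$ *rich* if no nonzero polynomial in $\xi$ of degree at most $n$ vanishes on its support.

**Lemma 5.** (a) There is a rich law $G_*$ on $\Delta$ whose cumulants of orders $3,\dots,n$ vanish.

(b) If $G$ is rich, every list of symmetric tensors close to $(\kappa_1,\dots,\kappa_n)$ is the list of cumulants of $\xi$ under a probability law $(1+h)\,dG$. The function $h$ depends smoothly on the list and vanishes at the original one.

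*Proof.* (a) The Gauss–Hermite quadrature law with $n+1$ nodes has the standard normal moments up to order $2n+1$. Take the product of $k$ copies and map it into $\Delta$ by an injective affine map. No nonzero polynomial of degree at most $n$ vanishes on a grid with $n+1$ values in each coordinate.

(b) The list smoothly determines the moments of degree at most $n$, with total mass one. The Gram matrix under $G$ of the corresponding monomials is invertible. Hence a unique polynomial $h$ of degree at most $n$ produces these moments. Near the original list, $|h|<1$ on the compact support of $G$. ∎

### C.2. Proof of Theorem 2

**Step 1: reduction.** A lower bound on a smaller class suffices. We may therefore halve $\delta$ and replace $\theta$ by any sufficiently close configuration of the same order.

If $m=\infty$, replace $G$ by the law of $(1-\epsilon)\pi+\epsilon\pi_*$, where $\pi\sim G$ and $\pi_*\sim G_*$ are independent and $\epsilon$ is small. This law is rich. Its cumulants of orders $3,\dots,d$ still vanish, because cumulants add under convolution. In all cases, perturb $(B,P)$ so that $H$ is uniform and the conclusion of Theorem 1(a) holds.

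**Step 2: a curve that moves $L$.** We construct a smooth curve $\omega_t\in\mathcal M_2$ through $\omega(\theta)$ with $\dot L\ne0$.

If $m\le2$, choose unit vectors $w\perp L$ and $v\in L$ with $v\perp\mathbf 1$. When $m=2$, we have $K\ge3$ and also require $v\perp\mu$. Rotate $\omega(\theta)$ by the angle $t$ in the plane of $v$ and $w$. This moves $L$ and fixes $\mathbf 1$. For $m=2$, it also fixes $\mu$.

If $m\ge3$, then $\nu>0$ and $\Phi_2$ is a submersion at $\omega(\theta)$. Take a curve with nonzero velocity in its $\nu$-dimensional fiber. Along this curve $\dot\mu=0$ and $\dot T_2$ is diagonal.

Suppose that $\dot L=0$. Since $T_{2,t}$ annihilates $L_t^\perp$, we get $\dot T_2w=0$ for all $w\in L^\perp$. The rows of $[-B,I_{n-K}]$ lie in $L^\perp$, and no column of this matrix is zero. Thus $\dot T_2=0$. Since $H_t=\operatorname{col}T_{2,t}$, also $\dot H=0$. The velocity is then zero, a contradiction.

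By Lemma 1, the curve lifts to a smooth curve $(\Pi_t,P_t)$. Since $L_t=\operatorname{col}\Pi_t$, we have $\dot\Pi\ne0$. A nontrivial permutation costs $2$ on one of the first $K$ rows. Hence, for small $t$,

$$\ell(\Pi_t,\Pi_0)\ge c|t|. \tag{9}$$

**Step 3: matching moments.** Let $x_t=\Pi_tP_t\pi=\mu_t+\Lambda_t\xi$ with $\pi\sim G_t$, and put $M_t(S)=\mathbb E\prod_{i\in S}x_t(i)$. We choose $G_t$, with $G_0=G$, so that each $M_t(S)$ is smooth in $t$ and

$$M_t(S)=M_0(S)\qquad\text{whenever }|S|<m. \tag{10}$$

The moment $M_t(S)$ is a polynomial in the joint cumulants indexed by subsets of $S$. It therefore suffices to keep fixed the cumulants of order below $m$ that have distinct indices.

For finite $m$, take $G_t=G$. Orders one and two, when they are below $m$, were fixed in Step 2. The cumulants of orders $3,\dots,m-1$ vanish for every $t$.

For $m=\infty$, keep $\kappa_1,\dots,\kappa_d$ unchanged. For $d<q\le n$, the linear map $\kappa\mapsto(\Lambda_t^{\otimes q}\kappa)^\circ$ is surjective at $t=0$, by Lemma 2(b). Thus there are smooth $\kappa_{q,t}$ with $\kappa_{q,0}=\kappa_q$ and

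$$(\Lambda_t^{\otimes q}\kappa_{q,t})^\circ=(\Lambda_0^{\otimes q}\kappa_q)^\circ .$$

Lemma 5(b) supplies a law $G_t$ with these cumulants. Now (10) holds for every $S\subset[n]$.

**Step 4: two priors.** Under prior $t$, set $(\Pi_r,\tilde P)=(\Pi_t,P_t)$. Give the first $K$ column nodes the memberships $e_1,\dots,e_K$, and draw the others independently from $G_t$. Conditions (I1) and (I2) always hold. Empirical laws on $\Delta$ converge in Wasserstein distance, uniformly over the sampling law. Hence, for $|t|\le t_0$ and $N\ge N_0$, the prior gives $\mathcal N(\theta,\delta)$ mass at least $7/8$.

Let $\mathbb Q_t$ be the resulting law of $A$. Its columns are independent. For $j>K$, column $j$ has support $S$ with probability

$$p_t(S)=\mathbb E\prod_{i\in S}\rho x_t(i)\prod_{i\notin S}\big(1-\rho x_t(i)\big)=\sum_{S_1\supset S}(-1)^{|S_1\setminus S|}\rho^{|S_1|}M_t(S_1).$$

If $m=\infty$, then $p_t=p_0$. Otherwise, (10) gives

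$$|p_t(S)-p_0(S)|\le C|t|\,\rho^{\max(m,|S|)}.$$

The entries of $x_0$ lie between $\min P>0$ and $\max P<1$, so $p_0(S)\ge c\rho^{|S|}$. Therefore

$$\mathrm{KL}(p_t\|p_0)\le\sum_S\frac{(p_t(S)-p_0(S))^2}{p_0(S)}\le Ct^2\sum_S\rho^{2\max(m,|S|)-|S|}\le Ct^2\rho^m .$$

The same computation with $m=1$ bounds the contribution of each of the first $K$ columns by $Ct^2$. So $\mathrm{KL}(\mathbb Q_t\|\mathbb Q_0)$ is at most $Ct^2(1+N\rho^m)$ for finite $m$, and at most $Ct^2$ for $m=\infty$.

Take $t=c_1\psi_m$ with $c_1$ small. By Pinsker's inequality, $\mathbb Q_t$ and $\mathbb Q_0$ are within $1/2$ in total variation. The loss satisfies the triangle inequality. Hence, under one of the two priors, any estimator has loss at least $\ell(\Pi_t,\Pi_0)/2$ with probability at least $1/4$. Removing the prior mass outside $\mathcal N(\theta,\delta)$ leaves probability at least $1/8$. By (9), $R(\theta,\delta)\ge c\psi_m$. ∎

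### C.3. Proof of Corollary 1

If $n=K+1$, then $d=2$ and $\nu=K-3>0$. Every configuration has order $\infty$, so Theorem 2 and the bound $\ell\le2$ give part 1.

If $n\ge K+2$, then $d\ge3$, and generically $\kappa_3\ne0$. Theorems 2 and 3 give part 2.

For part 3, the law $G_*$ gives $m=\infty$. For $3\le m\le d$, apply Lemma 5(b) to $G_*$. It lets $\kappa_m$ range over an open set while all lower cumulants stay fixed. Choose $(B,P,\kappa_m)$ with $\kappa_m\ne0$ outside the null set of Theorem 3(b). This configuration has order $m$, and Theorems 2 and 3(b) give matching bounds. ∎
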